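# Eliciting Near-Optimal Policies Among Arbitrarily Many Actions

Claude

*Autonomous unpublished manuscript*

A decision maker consults one expert, draws one action from a policy, and pays the expert after seeing one outcome. Known methods either test every action, so that payments grow with the number of actions, or require preferences that a convex function can order. We show that nearly optimal decisions require neither.

Suppose utility is 1-Lipschitz, in the sup norm, in the means of $k$ statistics of the outcome with values in $[-1,1]$, and the expert may make any report within one unit of its best expected score. Then regret $\epsilon$ is attainable on a budget that is independent of the number of actions, which may be infinite. For every such utility we determine the least budget, up to factors polynomial in $k/\epsilon$, an additive constant and a constant rescaling of $\epsilon$. It is the smaller of the number of actions and the length of a one-player game. This length is polynomial in $1/\epsilon$ for quasiconvex utilities, and can be exponential in $k$ in general. For quasiconcave utilities a budget of $(2k)^{O(1/\epsilon)}$ suffices. Maximin fairness requires $k^{\Omega(1/\epsilon)}$ when $\epsilon$ is small, $k\ge\epsilon^{-6}$ and there are enough actions.

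Additional Key Words and Phrases: Decision making, information elicitation, scoring rules, fairness

## 1. INTRODUCTION

Many decisions have too many alternatives to list, and many decision makers care about more than an average. Which of all possible bus networks should a city build? If it wants to give its worst-off neighborhood the best chance of good service, should it draw lots among several? An expert may know the likely effects of every network, but the city builds only one and can base its payment only on what it then sees.

Chen et al. [2012] give two ways of paying such an expert. The first elicits a prediction for every action and takes every action with positive probability. With $m$ actions, some action is tested with probability at most $1/m$, so payments must grow with $m$ if all the predictions are to matter to the expert. The second, a *right-action rule*, asks for a policy and follows it. It works exactly when the decision maker's preferences are *convexible*, meaning that a convex function preserves their strict comparisons. This excludes anyone who strictly prefers a mixture to each of its parts. Neither method serves our city, and Chen et al. leave infinite action sets as an open problem.

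Figure 1 suggests a third method. The decision maker asks for a *shortlist*, occasionally tests one of its entries, and otherwise combines the entries as it likes. It need not reward the expert for the final policy at all.

| | North is favored | South is favored |
|---|---|---|
| Network 1 | 9/10 | 1/10 |
| Network 2 | 7/10 | 3/10 |
| ⋮ | ⋮ | ⋮ |
| Network $m$ | 1/10 | 9/10 |

*Fig. 1. A city that wants both sides to have an equal chance has no right-action rule. It can, however, ask for the network most likely to favor each side, with a prediction for each. Rare tests of these two networks support honest answers, and their mixtures give every attainable lottery, however large $m$ is.*

We show that shortlists work for every Lipschitz utility, and that, together with testing every action, they are close to the best possible. We measure cost by the largest payment needed for regret $\epsilon$ when the expert may ignore differences of one unit in expected payment. Theorem 4.1 ties this budget to the *ladder length* $L(\epsilon)$ of the utility. Roughly, this is the number of times the decision maker can be offered something better than every mixture of its earlier offers, when news about those offers arrives in between. Up to polynomial factors, an additive constant and a rescaling of $\epsilon$, the least budget is $\min\{m,L(\epsilon)\}$.

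Section 5 evaluates the ladder length, with the results in Figure 2.

| Utility | Budget sufficient for any action set | Budget necessary, given enough actions |
|---|---|---|
| Quasiconvex | $O(k/\epsilon^6)$ | |
| Quasiconcave | $(2k)^{O(1/\epsilon)}$ | $k^{\Omega(1/\epsilon)}$ for maximin, if $\epsilon$ is small and $k\ge\epsilon^{-6}$ |
| Arbitrary | $(2/\epsilon)^{O(k)}$ | $2^{\Omega(k)}$ for some utilities, if $\epsilon<1/10$ |

*Fig. 2. The cost of regret $\epsilon$ when utility is 1-Lipschitz, in the sup norm, in the means of $k$ statistics with values in $[-1,1]$.*

These results reverse the usual order of difficulty. Maximizing a concave function is the standard tractable optimization problem, and maximizing a convex function is a standard hard one. Yet an expert can be paid to do the second on a polynomial budget, while no budget polynomial in $k$ and $1/\epsilon$ suffices for the first.

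## 2. BACKGROUND AND RELATED WORK

Proper scoring rules pay along tangents of convex functions [Gneiting and Raftery 2007]. Othman and Sandholm [2010] studied how this breaks down when predictions determine which action is observed. Chen et al. [2011; 2012] restored strict properness by randomizing and weighting scores by inverse probabilities, and they characterized right-action rules. Theirs is the closest earlier work, and we use their model, objective and weighting. Oesterheld and Conitzer [2020] characterize the rules that elicit honest recommendations for an expected utility maximizer. Hudson [2025] handles general preferences over the outcomes of single actions, using competing experts who all know the true distributions.

The size of an incentive matters when experts bear costs or have interests of their own [Boutilier 2012; Li et al. 2022; Wüthrich et al. 2023]. Our one-unit tolerance resembles the reward gap of Guo et al. [2014]. Without incentive constraints, concave objectives can be optimized by handing a sequence of linear objectives to an optimizer [Zahavy et al. 2021]. Our lower bound shows what changes when that optimizer anticipates how its answers affect later questions.

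Several of our tools have precedents. Paying for a randomly chosen objective appears in Matheson and Winkler [1976] and Chambers and Lambert [2021]. Deriving payments from the value of a deviation problem goes back to Rochet [1987], and was extended to contingent payments by Rahman [2011]. The concavity of a value function under splitting is familiar from Aumann and Maschler [1995], and our game recalls the sequences of trades used by Green [1987] to study nonlinear utility.

The kernel $1/(i-j)$ is a classical tool for bounding triangular patterns [Kwapień and Pełczyński 1970; Forster et al. 2003]. Decomposing such patterns along a tree is also standard [Chan et al. 2011]. We need the following sharp form of M. Riesz's inequality.

**THEOREM 2.1 (BAÑUELOS AND KWAŚNICKI [2019]).** *For $p\ge2$ and real numbers $z_1,\dots,z_N$,*

$$\Big(\sum_{i=1}^N\Big|\sum_{j\ne i}\frac{z_j}{i-j}\Big|^p\Big)^{1/p}\le \pi\cot\Big(\frac{\pi}{2p}\Big)\|z\|_p\le 2p\,\|z\|_p .$$

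## 3. A FRAMEWORK FOR DECISION MAKING ON A BUDGET

In this section we describe the decision maker's preferences, the mechanisms available to it, and the game that determines their cost. The target regret $\epsilon$ always lies in $(0,1]$.

### 3.1. Policies and Preferences

Let $\mathcal O$ be a finite set of outcomes and $\mathcal A$ a set of $m$ actions. The expert's beliefs are an arbitrary action-outcome matrix $Q$, with rows $Q_a\in\Delta(\mathcal O)$. A *policy* $\mathbf d$ is a distribution over actions. When we allow $\mathcal A$ to be infinite, policies have finite support.

The decision maker cares about a vector of statistics $\phi:\mathcal O\to\mathbb R^k$. A policy has *mean*

$$x(Q,\mathbf d)=\sum_{a,o}\mathbf d_aQ_{a,o}\,\phi(o)\ \in\ \mathcal X=\operatorname{conv}\phi(\mathcal O).$$

Throughout, $\|\cdot\|$ is either the sup norm or the Euclidean norm, and $\|\cdot\|_*$ is its dual. We assume that $\|\phi(o)\|\le1$ for all $o$ and that the utility $u:\mathcal X\to\mathbb R$ is 1-Lipschitz in this norm. Taking $\phi(o)$ to be the indicator vector of $o$ recovers, after scaling, every Lipschitz utility over lotteries.

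Let $D=k$ for the sup norm and $D=1$ for the Euclidean norm. In both cases $\|x\|\le\|x\|_2$, and every $x\in\mathcal X$ satisfies $\|x\|_2^2\le D$ and $\|x\|_*\le D$.

The *regret* of $\mathbf d$ at $Q$ is

$$\sup_{\mathbf d'}u(x(Q,\mathbf d'))-u(x(Q,\mathbf d)).$$

Any randomization used to test the expert is part of $\mathbf d$, so it counts toward regret.

### 3.2. Mechanisms and their Budgets

A report matters only through the policy and scores it leads to, so we let the expert choose these from a menu.

*Definition 3.1 (Mechanism).* A *contract* $c=(\mathbf d,s)$ is a policy together with scores $s_{a,o}$. Its expected score is

$$\pi(c,Q)=\sum_{a,o}\mathbf d_aQ_{a,o}s_{a,o}.$$

A *mechanism* is a nonempty set of contracts. It has *budget* $B$ if all its scores lie in $[0,B]$.

This includes randomized and interactive protocols that end in one action and one outcome. Each way of answering such a protocol induces a policy and an expected payment conditional on $(a,o)$.

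We write $G(Q)=\sup_c\pi(c,Q)$ for the best expected score in a mechanism. As a supremum of linear functions, $G$ is convex.

*Definition 3.2 (Least Budget).* A contract in the mechanism is *acceptable* at $Q$ if $\pi(c,Q)\ge G(Q)-1$. The mechanism has regret at most $\epsilon$ if, at every $Q$, every acceptable contract's policy does. We let $B(\epsilon,m)$ be the infimum of the budgets of such mechanisms, and set $B(\epsilon)=\sup_mB(\epsilon,m)$.

Some tolerance is needed for budgets to have meaning, since scores could otherwise be scaled toward zero. For example, a risk-neutral expert with an unknown private benefit in $[0,1]$ from each action and outcome always chooses an acceptable contract.

### 3.3. The Ladder Game

For a list $S=(x_1,\dots,x_n)$ of points of $\mathcal X$, let $V(S)$ be the maximum of $u$ on $\operatorname{conv}S$, with $V(\emptyset)=-\infty$.

*Definition 3.3 (Ladder Length).* The ladder game with parameter $\epsilon>0$ is played on lists and has two moves.

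- An *offer* appends to $S$ a point $y\in\mathcal X$ with $u(y)>V(S)+\epsilon$.
- *News* replaces $S$ with a random list of the same length whose expectation is $S$.

A *strategy* is a finite tree of such moves. The *ladder length* $L(\epsilon)$ is the largest $n$ such that some strategy, starting from the empty list, makes $n$ offers with probability at least $1/2$.

Once it is offered, each entry moves as a martingale, and different entries may be correlated. Clearly $L(\epsilon)\ge1$, and Theorem 5.2 shows directly that it is finite. We will use the following observation twice.

**LEMMA 3.4.** *Let some offers be marked, by a rule depending only on the current list and the offered point. Suppose that every strategy, from every starting list, makes $N$ marked offers with probability at most $1/2$. Then every strategy makes at most $2N$ marked offers in expectation.*

PROOF. Apply the hypothesis to the subtrees following every $N$th marked offer. The probability of at least $jN$ marked offers is at most $2^{-j}$, so the expectation is at most $N\sum_{j\ge0}2^{-j}$. □

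## 4. THE COST OF A NEAR-OPTIMAL DECISION

In this section we prove our characterization of the least budget.

**THEOREM 4.1 (BUDGET CHARACTERIZATION).** *There is an absolute constant $C$ such that, for every utility satisfying the assumptions of Section 3.1,*

$$\frac{\min\{L(2\epsilon),\lfloor m/4\rfloor\}-1}{4}\ \le\ B(\epsilon,m)\ \le\ \frac{CD}{\epsilon^4}\,\min\{L(\epsilon/7),m\}.$$

*The lower bound holds for $m\ge8/\epsilon$, and the upper bound for all $m$.*

The two bounds follow from Theorems 4.2 and 4.4.

### 4.1. Long Ladders Require Large Budgets

When there are many actions, any contract nearly ignores one of them. If that action turns out to be an improvement, the expert must be paid more for saying so. A ladder repeats this argument, and the resulting bound holds even when only expected scores are limited.

**THEOREM 4.2.** *Let $m\ge8/\epsilon$ and $n=\min\{L(2\epsilon),\lfloor m/4\rfloor\}$. Suppose a mechanism for $m$ actions has regret at most $\epsilon$, and $0\le\pi(c,Q)\le B$ for all its contracts $c$ and all $Q$. Then $B\ge(n-1)/4$.*

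PROOF. It suffices to treat $B>0$. We may also assume $B\le m/16$, since $m/16\ge n/4$. Take a strategy with parameter $2\epsilon$ that makes $n$ offers with probability at least $1/2$, and stop it after $n$ offers.

We first represent its entries by lotteries. At each leaf, choose for each entry a lottery over outcomes with that mean. At earlier nodes where the entry exists, take the conditional expectation of these lotteries. The results have the correct means and form martingales.

Next we attach a matrix to each node after the first offer. Initially all $m$ rows hold the first entry's lottery. When news arrives, each row follows the entry it holds. By convexity, news does not lower the expectation of $G$.

Consider a later offer $y$, made from list $S$ with matrix $Q$. Choose a contract $c=(\mathbf d,s)$ with $\pi(c,Q)\ge G(Q)-1/4$, and let

$$\rho_a=\mathbf d_a\big(\max_o s_{a,o}-\min_o s_{a,o}\big).$$

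The sum $\sum_a\rho_a$ is the difference between the largest and smallest expected scores of $c$, so it is at most $B$. At least $m/2$ rows still hold the first entry. One of them therefore satisfies $\mathbf d_a+\rho_a/B\le4/m$. Assign that row to the new entry, and call the resulting matrix $Q'$. Then

$$\pi(c,Q')\ge\pi(c,Q)-4B/m\ge G(Q)-1/2 .$$

The mean $x(Q,\mathbf d)$ lies in $\operatorname{conv}S$, and changing the row moves it by at most $2\mathbf d_a\le\epsilon$. So $\mathbf d$ has utility at most $V(S)+\epsilon$ at $Q'$, while action $a$ has utility greater than $V(S)+2\epsilon$. Hence $c$ is not acceptable at $Q'$, and

$$G(Q')>\pi(c,Q')+1\ge G(Q)+1/2 .$$

In expectation there are at least $(n-1)/2$ offers after the first. Since $G$ takes values in $[0,B]$, we conclude that $B\ge(n-1)/4$. □

### 4.2. Constructing Shortlist Mechanisms

For the converse, we value a list by how little of the game remains to be played from it. On lists of a given length we use the norm $\|S\|=\max_i\|x_i\|$.

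**LEMMA 4.3.** *Let $T=2(L(\epsilon)+1)$. There is a function $F$ on nonempty lists of vectors in $\mathbb R^k$ with the following properties for every $n\ge1$.*

1. *$F$ is convex and $(T/\epsilon)$-Lipschitz on $(\mathbb R^k)^n$.*
2. *$-T\le F\le0$ on $\mathcal X^n$.*
3. *If $S\in\mathcal X^n$, $y\in\mathcal X$ and $u(y)>V(S)+3\epsilon$, then $F(S,y)\ge F(S)+1$.*

PROOF. Let $W(S)$ be the supremum of the expected number of offers over strategies starting from $S$. Deleting the initial entries from such a strategy can only lower $V$, so it leaves a legal strategy from the empty list. No strategy from any list therefore makes $L(\epsilon)+1$ offers with probability $1/2$ or more. Lemma 3.4 gives $0\le W\le T$.

Because a strategy may begin with news, $W$ is concave on $\mathcal X^n$. Because it may begin with an offer,

$$W(S)\ge W(S,y)+1\quad\text{whenever } u(y)>V(S)+\epsilon. \tag{1}$$

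Define

$$F(S)=\inf_{S'\in\mathcal X^n}\Big\{-W(S')+\frac T\epsilon\|S-S'\|\Big\}.$$

This is the infimal convolution of a bounded convex function on $\mathcal X^n$ with a multiple of the norm, which gives property 1. Property 2 follows from $0\le W\le T$ and the choice $S'=S$.

For property 3, the infimum defining $F(S,y)$ may be restricted to lists $(S',y')$ within distance $\epsilon$ of $(S,y)$, since all others give a positive value. For these lists,

$$u(y')\ge u(y)-\epsilon>V(S)+2\epsilon\ge V(S')+\epsilon .$$

By (1), each of them gives a value of at least $1-W(S')+(T/\epsilon)\|S-S'\|\ge1+F(S)$. □

Paying along tangents of $F$ encourages a good list. The decision maker also needs accurate predictions in order to choose a mixture, so we add a quadratic score for each entry. A fee per entry then keeps the list short.

**THEOREM 4.4 (SHORTLIST MECHANISMS).** *For any action set, finite or infinite, there is a mechanism with regret at most $7\epsilon$ and budget $O(DL(\epsilon)/\epsilon^4)$. For $m$ actions there is also one with regret at most $4\epsilon$ and budget $O(Dm/\epsilon^3)$.*

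PROOF. Take $T$ and $F$ from Lemma 4.3, and set $H=D/\epsilon^2\ge1$ and $N=4T+4\le5T$. For a list $S=(x_1,\dots,x_n)$ define

$$\Phi(S)=4H\,F(S)+\sum_{i=1}^n\Big(\frac{\|x_i\|_2^2}{\epsilon^2}-2H\Big).$$

On $\mathcal X^n$, each term of the sum lies in $[-2H,-H]$.

*The mechanism.* The expert reports policies $\mathbf d^1,\dots,\mathbf d^n$, where $1\le n\le N$, and predictions $\hat S=(\hat x_1,\dots,\hat x_n)\in\mathcal X^n$ of their means. Fix a subgradient $(g_1,\dots,g_n)$ of $F$ at $\hat S$. The Lipschitz bound gives $\sum_i\|g_i\|_*\le T/\epsilon$. The corresponding tangent to $\Phi$ is

$$\ell(S)=\gamma+\sum_iz_i\cdot x_i,\qquad z_i=4Hg_i+\frac{2\hat x_i}{\epsilon^2},\qquad \gamma=\Phi(\hat S)-\sum_iz_i\cdot\hat x_i .$$

It satisfies $\ell(\hat S)=\Phi(\hat S)$ and

$$\ell(S)\le\Phi(S)-\frac1{\epsilon^2}\sum_i\|x_i-\hat x_i\|_2^2. \tag{2}$$

Let $Z=\sum_i\|z_i\|_*$, and choose mixture weights $\lambda$ maximizing $u(\sum_i\lambda_i\hat x_i)$.

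- With probability $1-\epsilon$, the decision maker follows $\sum_i\lambda_i\mathbf d^i$ and pays $\gamma$.
- With probability $\epsilon$, it picks $i$ with probability $w_i=\|z_i\|_*/Z$, follows $\mathbf d^i$, and pays $\gamma+z_i\cdot\phi(o)/(\epsilon w_i)$.

If $Z=0$ it always uses the first branch. The expected score is $\ell(S)$, where $S$ lists the true means of the reported policies.

*The budget.* We have $Z\le4HT/\epsilon+2NH\le14HT/\epsilon$ and $|\Phi(\hat S)|\le14HT$. Every payment therefore has absolute value at most $|\gamma|+Z/\epsilon\le42HT/\epsilon^2$. Adding this last constant to all payments changes no incentives and gives budget $84DT/\epsilon^4$. We omit the constant below.

*The regret.* By (2), $G(Q)$ is the supremum of $\Phi$ over lists of at most $N$ means attainable at $Q$. An acceptable report with true means $S$ thus satisfies

$$\Phi(S)\ge G(Q)-1\qquad\text{and}\qquad\|x_i-\hat x_i\|\le\epsilon\ \text{ for all } i. \tag{3}$$

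A list with one entry shows that $G(Q)\ge-4HT-2H$, while $\Phi(S)\le-nH$. Hence $n\le4T+3<N$, so there is room for another entry. If some attainable mean $y$ had $u(y)>V(S)+3\epsilon$, then Lemma 4.3 would give

$$\Phi(S,y)\ge\Phi(S)+4H-2H\ge\Phi(S)+2,$$

contradicting (3). So $V(S)$ is within $3\epsilon$ of the optimal utility. By (3), choosing $\lambda$ from the predictions loses at most $2\epsilon$. Testing moves the mean by at most $2\epsilon$. The total regret is at most $7\epsilon$.

For the second statement, require the list to consist of the $m$ actions, and use $\Phi(S)=\sum_i\|x_i\|_2^2/\epsilon^2$. Then $Z\le2mH$ and $|\gamma|\le mH$, so the budget is $O(mH/\epsilon)$. The accuracy bound in (3) still holds, and $V(S)$ is now exactly optimal, so the regret is at most $4\epsilon$. □

The second mechanism is a version of the strictly proper construction of Chen et al. [2012]. Theorem 4.2 shows that its dependence on $m$ cannot be improved while $8/\epsilon\le m\le L(2\epsilon)$. The first mechanism shows that this dependence eventually stops.

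## 5. WORKING WITH PARTICULAR PREFERENCES

We now bound the ladder length for three classes of utilities. Budget bounds then follow from Theorem 4.1, and each upper bound also holds for infinite action sets by Theorem 4.4. For the first two classes we use a potential.

**LEMMA 5.1.** *Let $\Psi$ map nonempty lists to $[0,M]$, be convex on lists of each length, and rise by at least one with every offer. Then $L(\epsilon)\le2M+1$.*

PROOF. News does not lower the expectation of $\Psi$, so the expected number of offers after the first is at most $M$. If a strategy makes $n$ offers with probability at least $1/2$, this expectation is at least $(n-1)/2$. □

### 5.1. Arbitrary Preferences

**THEOREM 5.2.** *Every 1-Lipschitz utility has $L(\epsilon)\le(9/\epsilon)^{k+1}$, and so $B(\epsilon)\le(2/\epsilon)^{O(k)}$. In the sup norm, for every $k\ge2$ some such utility has $L(\epsilon)\ge e^{(k-1)/8}$ for all $\epsilon<1/5$.*

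PROOF. By the usual volume bound, the unit sphere of $\|\cdot\|_*$ has an $\epsilon/4$-net $\mathcal N$ of size at most $(1+8/\epsilon)^k$. Let

$$\Psi(S)=\frac2\epsilon\sum_{\theta\in\mathcal N}\Big(1+\max_i\theta\cdot x_i\Big).$$

An offered point $y$ is at distance more than $\epsilon$ from $\operatorname{conv}S$. Some $\theta$ with $\|\theta\|_*=1$ therefore has $\theta\cdot(y-x_i)>\epsilon$ for all $i$, and a nearby net point has $\theta\cdot(y-x_i)>\epsilon/2$ for all $i$. No term of $\Psi$ falls, so $\Psi$ rises by at least one. Lemma 5.1 with $M=4|\mathcal N|/\epsilon$ gives the upper bound. The lower bound is proved in the appendix. □

### 5.2. Quasiconvex Preferences

A utility is *quasiconvex* if its sublevel sets are convex. Ratios of expectations with a positive denominator, such as expected benefit per unit of expected cost, are examples.

Let $\Gamma$ be the set of numbers $\min u+j\epsilon/2$, for $j=0,1,\dots$, that do not exceed $\max u$. Then $|\Gamma|\le5/\epsilon$. For every offer $y$ to a nonempty list $S$, some $\tau\in\Gamma$ satisfies

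$$V(S)\le\tau\qquad\text{and}\qquad u(y)\ge\tau+\epsilon/2. \tag{4}$$

**THEOREM 5.3.** *If $u$ is quasiconvex and 1-Lipschitz, then $L(\epsilon)\le41/\epsilon^2$, and so $B(\epsilon)=O(D/\epsilon^6)$.*

PROOF. Let

$$\Psi(S)=\frac2\epsilon\sum_{\tau\in\Gamma}\max_i\operatorname{dist}\big(x_i,\{u\le\tau\}\big).$$

Distance to a convex set is convex, so $\Psi$ is convex, and it is at most $20/\epsilon^2$. An offer lowers no term. For $\tau$ as in (4), it raises the maximum distance from zero to at least $\epsilon/2$. Lemma 5.1 applies. □

One might instead approximate a ratio by a convexible utility and use a right-action rule. This is exponentially more expensive. Call a mechanism a *recommendation rule* if, like a right-action rule, it lets the expert pair any policy with any member of a fixed set of score vectors depending only on the outcome.

**PROPOSITION 5.4.** *Let $\mathcal O=\{-1,1\}^2$, $\phi(o)=o$ and $u(x)=x_2/(4+2x_1)$. This utility is quasiconvex and 1-Lipschitz in the sup norm. With two or more actions, every recommendation rule with regret at most $\epsilon$ has budget $2^{\Omega(1/\epsilon)}$ as $\epsilon\to0$.*

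The proof appears in the appendix.

### 5.3. Quasiconcave Preferences

A utility is *quasiconcave* if its superlevel sets are convex. This class includes maximin fairness, $u(x)=\min_jx_j$, and closeness to any convex target. Such a decision maker may gain from mixing, which a convex reward cannot express. Nevertheless, for fixed $\epsilon$ its budget is polynomial in $k$.

**THEOREM 5.5 (QUASICONCAVE UPPER BOUND).** *Let $u$ be quasiconcave and 1-Lipschitz. Then $L(\epsilon)$ and $B(\epsilon)$ are at most $(2k)^{O(1/\epsilon)}$ in the sup norm, and at most $2^{O(1/\epsilon)}$ in the Euclidean norm.*

PROOF. Let $p=2+\ln k$ for the sup norm and $p=2$ for the Euclidean norm, and let $N=\lceil\exp(1+44p/\epsilon)\rceil$. Fix $\tau\in\Gamma$ such that the compact convex set $\mathcal C=\{u\ge\tau+\epsilon/2\}$ is nonempty. Mark the offers to nonempty lists that satisfy (4) for this $\tau$.

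Consider any strategy from any list, and let $E_i$ be the event that an $i$th marked offer occurs. We will show that $\Pr(E_N)\le1/2$.

Just before a marked offer, the convex hull of the list is at distance at least $\epsilon/2$ from $\mathcal C$. On $E_i$ we can therefore choose, at the time of the $i$th marked offer, a vector $\theta_i$ with $\|\theta_i\|_*=1$ such that every entry $x$ already on the list satisfies

$$\theta_i\cdot x\le\beta_i-\epsilon/2,\qquad\text{where }\ \beta_i=\min_{y\in\mathcal C}\theta_i\cdot y\in[-1,1].$$

Off $E_i$, set $\theta_i=0$ and $\beta_i=0$. On $E_j$, let $Y_j$ be the final position of the entry created by the $j$th marked offer. Off $E_j$, let $Y_j$ be a fixed point of $\mathcal C$.

Suppose $j<i$. At the $i$th marked offer, the conditional expectation of $Y_j$ is that entry's current position. Hence

$$\mathbb E[\beta_i-\theta_i\cdot Y_j]\ge\frac\epsilon2\Pr(E_i).$$

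Suppose $j>i$. At the $j$th marked offer, $\theta_i$ and $\beta_i$ are known and the conditional expectation of $Y_j$ is the offered point, which lies in $\mathcal C$. If that offer never occurs, $Y_j$ itself lies in $\mathcal C$. Hence

$$\mathbb E[\beta_i-\theta_i\cdot Y_j]\le0.$$

These signs agree with the sign of $i-j$. With indices ranging over $1,\dots,N$, the sum

$$\Sigma=\sum_{i\ne j}\frac{\beta_i-\theta_i\cdot Y_j}{i-j}$$

therefore satisfies

$$\mathbb E\,\Sigma\ \ge\ \frac\epsilon2\Pr(E_N)\sum_{r=1}^{N-1}\frac{N-r}r\ \ge\ \frac\epsilon2\Pr(E_N)\,N(\ln N-1). \tag{5}$$

We next bound $\Sigma$ on every path. In $\mathbb R^{k+1}$, put $f_i=(\beta_i,-\theta_i)$, $z_j=(1,Y_j)$ and $v_i=\sum_{j\ne i}z_j/(i-j)$, so that $\Sigma=\sum_if_i\cdot v_i$.

For the sup norm, $\|f_i\|_1\le2$ and $\|z_j\|_\infty\le1$. Hölder's inequality and Theorem 2.1, applied to each coordinate, give

$$\Sigma\le2N^{1-1/p}\Big(\sum_i\|v_i\|_p^p\Big)^{1/p}\le4pN(k+1)^{1/p}\le11pN.$$

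For the Euclidean norm, $\|f_i\|_2$ and $\|z_j\|_2$ are at most $\sqrt2$. The Cauchy–Schwarz inequality and Theorem 2.1 give $\Sigma\le8N\le11pN$.

Comparing with (5) yields $\Pr(E_N)\le1/2$. By Lemma 3.4, the expected number of marked offers is at most $2N$. Every offer after the first is marked for some $\tau\in\Gamma$, so

$$\frac{L(\epsilon)-1}2\le2N|\Gamma|\le\frac{10N}\epsilon .$$

This proves the bounds on $L(\epsilon)$, and Theorem 4.1 gives those on $B(\epsilon)$. □

### 5.4. Fairness Requires a Superpolynomial Budget

Both exponents in Theorem 5.5 are optimal up to constants. For the sup norm, the example is the city from the introduction, with each of $k$ neighborhoods served either well or badly.

**THEOREM 5.6 (QUASICONCAVE LOWER BOUND).** *Let $\epsilon\le1/3$ and $\phi(o)=o$.*

1. *If $k\ge\epsilon^{-6}$, $\mathcal O=\{-1,1\}^k$ and $u(x)=\min_jx_j$, then $L(\epsilon)\ge k^{1/(48\epsilon)}$.*
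2. *For some $k=O(\epsilon^{-3})$, if $\mathcal O=\{\pm k^{-1/2}\}^k$ and $u(x)=-\|x\|_2$, then $L(\epsilon)\ge2^{1/(6\epsilon)}$.*

PROOF. We will offer the origin repeatedly, and use news to keep the convex hull of all earlier offers away from it.

Let $h=\lfloor1/(3\epsilon)\rfloor\ge1/(6\epsilon)$. For an integer $b\ge2$, let $R=\lceil16h^2\ln b\rceil\le18h^2\ln b$. We first work in $[-1,1]^{hbR}$, dividing the coordinates into blocks of size $R$ indexed by pairs $(l,j)\in\{1,\dots,h\}\times\{1,\dots,b\}$.

Index the rounds by words $w\in\{1,\dots,b\}^h$ in lexicographic order, and let $\xi_w$ be the entry offered in round $w$. Attach an independent uniform vector $\sigma(q)\in\{-1,1\}^R$ to every nonempty prefix $q$. Round $w$ has two steps.

- For each $l$ such that $w$ is the first word with prefix $w_{\le l}$, reveal $\sigma(w_{\le l})$. Write it into block $(l,w_l)$ of every earlier entry $\xi_v$ with $v_{<l}=w_{<l}$.
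- Offer $\xi_w=0$ if this is legal, and otherwise stop.

Block $(l,j)$ of $\xi_v$ is written at most once. This happens only if $j>v_l$, and the block then changes from zero to the newly revealed vector $\sigma(v_{<l},j)$. The first step is therefore legal news.

Let $\eta_w$ have $\sigma(w_{\le l})$ in block $(l,w_l)$ for each $l$, and zeros elsewhere. Imagine that play never stops. Fix $v<w$, let $l^*$ be the first position where they differ, and consider $\eta_w\cdot\xi_v$ just before the offer in round $w$.

- Levels $l<l^*$ contribute nothing, since $w_l=v_l$ and that block of $\xi_v$ is zero.
- Level $l^*$ contributes $R$, since both vectors contain $\sigma(w_{\le l^*})$.
- At each level $l>l^*$, the block of $\xi_v$ is either zero or $\sigma(v_{<l},w_l)$, as determined by $v$ and $w$. This vector is independent of $\sigma(w_{\le l})$.

Thus $\eta_w\cdot\xi_v$ is $R$ plus a sum of at most $hR$ independent uniform signs. By Hoeffding's inequality,

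$$\Pr(\eta_w\cdot\xi_v<R/2)\le e^{-R/(8h)}\le b^{-2h}.$$

There are fewer than $b^{2h}/2$ pairs, so with probability at least $1/2$ we have $\eta_w\cdot\xi_v\ge R/2$ for all $v<w$. Since $\eta_w$ has exactly $hR$ nonzero coordinates, on this event every convex combination $\xi$ of the entries present before an offer satisfies

$$\|\xi\|_\infty\ge\frac1{2h}\qquad\text{and}\qquad\|\xi\|_2\ge\frac12\sqrt{R/h}. \tag{6}$$

For the first statement, take $b=\lfloor k^{1/4}\rfloor\ge k^{1/8}$. We have $h^3\le\sqrt k/27$ and $b\ln b\le\sqrt k/e$, so $2hbR\le36h^3b\ln b\le k$. We can therefore embed $\xi$ as $x=(\xi,-\xi,0,\dots,0)\in[-1,1]^k$, for which $u(x)=-\|\xi\|_\infty$. By (6), $V(S)\le-1/(2h)<-\epsilon$ before each offer, while $u(0)=0$. All $b^h\ge k^{1/(48\epsilon)}$ offers are legal.

For the second, take $b=2$, $k=2hR$ and $x=\xi/\sqrt k$. By (6), $V(S)\le-1/(2\sqrt2\,h)<-\epsilon$ before each offer, so all $2^h$ offers are legal. □

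Combining this with Theorem 4.2, maximin fairness has

$$B(\epsilon,m)\ge\frac{\min\{k^{1/(96\epsilon)},\lfloor m/4\rfloor\}-1}4$$

whenever $\epsilon\le1/6$, $k\ge\epsilon^{-6}$ and $m\ge8/\epsilon$. With Theorem 5.5, this gives $B(\epsilon)=k^{\Theta(1/\epsilon)}$ for small $\epsilon$ and $k\ge\epsilon^{-6}$. In the Euclidean norm, the worst case over dimensions and quasiconcave utilities is $2^{\Theta(1/\epsilon)}$.

## 6. CONCLUSION

We showed that a decision maker with Lipschitz preferences can obtain a near-optimal policy from one expert on a budget that does not depend on the number of actions. The ladder length determines that budget within the factors of Theorem 4.1. It is polynomial for quasiconvex preferences, while maximin fairness can require a superpolynomial budget under every mechanism.

The lower bounds rely on the decision being made once. If the whole policy can be run twice independently, the decision maker can use a score with two observations, in the manner of Casalaina-Martin et al. [2017]. It asks for a policy and a prediction $\hat x$, and pays

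$$\frac{u(\hat x)}{\epsilon}-\frac{(\phi(o_1)-\hat x)\cdot(\phi(o_2)-\hat x)}{\epsilon^2}.$$

If the true mean is $x$, the expected payment is $u(\hat x)/\epsilon-\|x-\hat x\|_2^2/\epsilon^2$. This is at most $u(x)/\epsilon+1/4$, and equals $u(x)/\epsilon$ when $\hat x=x$. So regret $5\epsilon/4$ costs only $O(D/\epsilon^2)$, and a second trial can save an exponential factor.

Several questions remain. We have not determined the exact polynomial factor in Theorem 4.1, or shown that our mechanisms can be computed efficiently. Our results concern approximate optimality, and do not settle which preferences are exactly convexible. It would also be useful to know how much a decision maker saves by consulting several experts who hold different information.

## REFERENCES

Aumann, R. J. and Maschler, M. 1995. *Repeated Games with Incomplete Information.* MIT Press.

Bañuelos, R. and Kwaśnicki, M. 2019. On the $\ell^p$-norm of the discrete Hilbert transform. *Duke Mathematical Journal 168,* 3, 471–504.

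Boutilier, C. 2012. Eliciting forecasts from self-interested experts: Scoring rules for decision makers. In *AAMAS*.

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. 2017. Multi-observation elicitation. In *COLT*.

Chambers, C. P. and Lambert, N. S. 2021. Dynamic belief elicitation. *Econometrica 89,* 1, 375–414.

Chan, T.-H. H., Shi, E., and Song, D. 2011. Private and continual release of statistics. *ACM Transactions on Information and System Security 14,* 3.

Chen, Y., Kash, I., Ruberry, M., and Shnayder, V. 2011. Decision markets with good incentives. In *WINE*.

Chen, Y., Kash, I., Ruberry, M., and Shnayder, V. 2012. Eliciting predictions for discrete decision making. Manuscript. See also: Eliciting predictions and recommendations for decision making. *ACM Transactions on Economics and Computation 2* (2014).

Forster, J., Schmitt, N., Simon, H. U., and Suttorp, T. 2003. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning 51*, 263–281.

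Gneiting, T. and Raftery, A. E. 2007. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association 102,* 477, 359–378.

Green, J. 1987. "Making book against oneself," the independence axiom, and nonlinear utility theory. *Quarterly Journal of Economics 102,* 4, 785–796.

Guo, S., Hubáček, P., Rosen, A., and Vald, M. 2014. Rational arguments: Single round delegation with sublinear verification. In *ITCS*.

Hudson, R. 2025. Joint scoring rules: Zero-sum competition avoids performative prediction. arXiv:2412.20732.

Kwapień, S. and Pełczyński, A. 1970. The main triangle projection in matrix spaces and its applications. *Studia Mathematica 34*.

Li, Y., Hartline, J. D., Shan, L., and Wu, Y. 2022. Optimization of scoring rules. In *EC*.

Matheson, J. E. and Winkler, R. L. 1976. Scoring rules for continuous probability distributions. *Management Science 22,* 10, 1087–1096.

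Oesterheld, C. and Conitzer, V. 2020. Decision scoring rules. In *WINE*.

Othman, A. and Sandholm, T. 2010. Decision rules and decision markets. In *AAMAS*.

Rahman, D. 2011. Detecting profitable deviations. Working paper, University of Minnesota.

Rochet, J.-C. 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics 16,* 2, 191–200.

Wüthrich, M., York, M., and Parkes, D. C. 2023. Belief elicitation from agents with competing incentives. arXiv:2302.14122.

Zahavy, T., O'Donoghue, B., Desjardins, G., and Singh, S. 2021. Reward is enough for convex MDPs. In *NeurIPS*.

## APPENDIX

### A.1. Proof of the Lower Bound in Theorem 5.2

PROOF. Let $\mathcal O=\{-1,1\}^k$ and $\phi(o)=o$. For fixed $v\in\{-1,1\}^{k-1}$, Hoeffding's inequality shows that the fraction of sign vectors $v'$ with $v\cdot v'>(k-1)/2$ is at most $e^{-(k-1)/8}$. Greedy selection therefore gives a set $\mathcal V$ of at least $e^{(k-1)/8}$ sign vectors with pairwise inner products at most $(k-1)/2$. Define

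$$u(x)=-\min_{v\in\mathcal V}\|x-(v,0)\|_\infty .$$

For each $v\in\mathcal V$ in turn, offer $(v,0)$, and then let news move it to $(v,1)$ or $(v,-1)$ with equal probability.

Consider any mixture $(w,z)$ of the entries present before an offer, and any $v\in\mathcal V$. Let $\lambda$ be the weight on the entry created from $v$, or zero if there is none. Then $v\cdot w/(k-1)\le\lambda+(1-\lambda)/2$, so $\|w-v\|_\infty\ge(1-\lambda)/2$. Also $|z|\ge2\lambda-1$. One of these two bounds is at least $1/5$, so $V(S)\le-1/5$. Each offered point has utility zero, so every offer is legal when $\epsilon<1/5$. □

### A.2. Proof of Proposition 5.4

PROOF. The sublevel sets of $u$ are intersections of the square with half-planes, and both partial derivatives have absolute value at most $1/2$. So $u$ is quasiconvex and 1-Lipschitz.

For $|x_1|+|x_2|\le1$, the lottery giving outcome $o$ probability $(1+o\cdot x)/4$ has mean $x$. Let $g(x)$ be the supremum of the rule's expected scores under this lottery. Then $g$ is convex, with values in $[0,B]$. Moreover,

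$$u(y)>u(x)+\epsilon\quad\Longrightarrow\quad g(y)\ge g(x)+1. \tag{7}$$

To see this, give one action the lottery for $x$ and all other actions the lottery for $y$. The best expected score is $\max\{g(x),g(y)\}$. If (7) failed, some contract taking the first action would be acceptable, with regret greater than $\epsilon$.

Let $\delta=38\epsilon$ and $c(r)=(-\tfrac1{10},\tfrac{19}5r)$, so that $u(c(r))=r$. Write $f(r)=g(c(r))$. For $\delta\le r\le\tfrac1{10}-\delta$,

$$c(r)=\tfrac25\big(\tfrac12,\ 5(r+36\epsilon)\big)+\tfrac35\big(-\tfrac12,\ 3(r-40\epsilon)\big).$$

Both points on the right lie in the domain of $g$. Their utilities are $2\epsilon$ below those of $c(r+\delta)$ and $c(r-\delta)$, respectively. Convexity and (7) give $f(r)\le\tfrac25f(r+\delta)+\tfrac35f(r-\delta)$, which rearranges to

$$f(r+\delta)-f(r)\ge\tfrac32\big(f(r)-f(r-\delta)\big).$$

For $\delta\le1/10$, (7) also gives $f(\delta)-f(0)\ge1$. Iterating over $r=\delta,2\delta,\dots$ yields $B\ge(3/2)^{\lfloor1/(10\delta)\rfloor-1}$. □
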